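\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Orthogonality Is Enough:\\ A Short Proof of Greedy Sparse Action Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with a large library of tools must learn which few of them affect its
reward. Majumdar modeled this task as block-sparse regression. The main theorem
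of that work states that Contextual Block-OMP finds the relevant actions
whenever a Gram condition and a noise condition hold, and that both hold with
high probability.

We give a short, self-contained proof. Each sample belongs to one action, so the
design blocks are exactly orthogonal and refitting never changes the score of an
unselected action. Recovery then follows from the triangle inequality, and one
elementary deviation bound verifies both conditions.

The recovery assertion is proved as stated, under fewer assumptions. The
probability assertion is false as printed: it omits conditions on signal strength
and sampling that its original proof uses. We prove it with these made explicit,
and with $d+\log M$ in place of $d\log M$, where $d$ is the state dimension and
$M$ is the number of actions. We also show that neither condition can be dropped
and that our signal condition is sharp up to a constant.
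\end{abstract}

\section{Introduction}

Tool-using language models can choose among thousands of operations, of which a
given task may need only a handful. Majumdar~\cite{majumdar} describes this
situation by a linear reward model with $M$ actions, $k$ of them relevant, and
searches for the relevant ones with a block version~\cite{eldar} of Orthogonal
Matching Pursuit (OMP). The main result, \cite[Theorem~4.6]{majumdar}, is a
guarantee of exact support recovery.

The proof given there, which is the only one we know of, follows the pattern
developed for correlated dictionaries~\cite{tropp,eldar}. It tracks projected
residuals, bounds a relevant score through a Schur complement, and bounds the
irrelevant scores through an incoherence assumption. It then appeals to matrix
Bernstein bounds and to a separate concentration bound for vectors.

The dictionary in this problem, however, has no correlation between blocks.
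Only one action is played in each round, so different blocks occupy different
rows of the design matrix. Each action can therefore be analyzed by itself.

The tools that we apply to this observation are classical. It is folklore that
OMP on an orthonormal dictionary selects the largest coefficients; see
\cite{tropp} for background and \cite[Theorem~6.1]{su} for a recent use of
orthogonality in expert routing. The closest precedent for our score comparison
is the analysis of block thresholding by Ben-Haim and Eldar~\cite{benhaim}, whose
guarantees concern unit-norm columns and are expressed through coherence. Our
deviation bound is the usual net argument for sample covariances
\cite[Chapter~4]{vershynin}, run with an exponential supermartingale in the
manner of Freedman~\cite{freedman}. For a recent treatment of sample
cross-covariances, see \cite{chen}. None of these results is used as a black box.

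This paper contributes the following.
\begin{itemize}
\item A proof of the recovery assertion in two short steps, with no projectors,
Schur complements or incoherence assumption.
\item A derivation of both the Gram condition and the noise condition from one
lemma, which is proved from the definition of the sub-Gaussian norm and allows
actions to depend on all past data.
\item Examples showing that the printed probability assertion needs two
qualifications, a signal condition and a restriction on sampling, and that our
signal condition has the best possible order.
\end{itemize}

\section{Problem Formulation}

We use the model and notation of \cite{majumdar}.

\subsection{Reward Model}

Let $\A=\{1,\dots,M\}$ with $M\ge2$. In round $t=1,\dots,T$ there is a state
$z_t\in\R^d$, an action $a_t\in\A$ and a reward
\[
r_t=\langle W^\star_{a_t},z_t\rangle+\eps_t .
\]
The vectors $W^\star_1,\dots,W^\star_M\in\R^d$ are fixed and unknown, and
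$\eps_t$ is noise.

\subsection{Sparsity and Objective}

\begin{assumption}[Sparsity and signal]\label{as:sparse}
For a set $S^\star\subseteq\A$ of size $k\ge1$ and a number $b_{\min}>0$, we have
$\|W^\star_j\|_2\ge b_{\min}$ when $j\in S^\star$, and $W^\star_j=0$ otherwise.
\end{assumption}

We call the actions in $S^\star$ \emph{relevant}. The task is to find them from
the triples $(z_t,a_t,r_t)$.

\section{Greedy Sparse Action Discovery}

\subsection{Design Matrix and Block Structure}

Put $I_j=\{t:a_t=j\}$ and $n_j=|I_j|$. Row $t$ of the block
$\Psi_j\in\R^{T\times d}$ is $z_t^\top$ if $t\in I_j$, and zero otherwise. Thus
\[
r=\sum_{j\in\A}\Psi_jW^\star_j+\eps,\qquad
G_j:=\Psi_j^\top\Psi_j=\sum_{t\in I_j}z_tz_t^\top,\qquad
\Psi_j^\top\eps=\sum_{t\in I_j}z_t\eps_t .
\]
Because the sets $I_j$ are disjoint,
\begin{equation}\label{eq:orth}
\Psi_i^\top\Psi_j=0\qquad\text{for } i\ne j .
\end{equation}
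In particular, the Gram matrix
$G_{S^\star}:=(\Psi_i^\top\Psi_j)_{i,j\in S^\star}$ is block diagonal, with
blocks $G_j$.

\subsection{Contextual Block Orthogonal Matching Pursuit}

The algorithm starts from $S_0=\emptyset$ and $u^{(0)}=r$. Iteration
$m=1,\dots,k$ has two parts.
\begin{enumerate}
\item Choose $j_m\in\A$ with the largest \emph{score}
$\|\Psi_j^\top u^{(m-1)}\|_2$, and put $S_m=S_{m-1}\cup\{j_m\}$.
\item Choose $(\hat W_j)_{j\in S_m}$ to minimize the Euclidean norm of
$u^{(m)}=r-\sum_{j\in S_m}\Psi_j\hat W_j$.
\end{enumerate}
Ties are broken arbitrarily, and the output is $S_k$.

\section{Theoretical Guarantees}

We list the probabilistic assumptions, prove one auxiliary bound, and then state
and prove the theorem.

\subsection{Assumptions}

For a random vector or scalar $x$, the bound $\|x\|_{\psi_2}\le L$ means that
$\E\exp(\langle v,x\rangle^2/L^2)\le2$ for all unit vectors $v$. We write
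$\|\cdot\|$ for the operator norm.

\begin{assumption}[States and noise]\label{as:law}
The variables $z_1,\dots,z_T,\eps_1,\dots,\eps_T$ are independent and centered.
For positive constants $\kappa,L_z,L_\eps$, they satisfy
$\E z_tz_t^\top=\Sigma_z\succeq\kappa I$, $\|z_t\|_{\psi_2}\le L_z$ and
$\|\eps_t\|_{\psi_2}\le L_\eps$.
\end{assumption}

Since $x\le e^x-1$, this assumption implies $\kappa\le L_z^2$.

\begin{assumption}[Coverage]\label{as:cover}
For fixed integers $n_{\min}\le n_{\max}$, we have $n_j\ge n_{\min}$ for
$j\in S^\star$ and $n_j\le n_{\max}$ for $j\in\A$.
\end{assumption}

The upper bound only introduces notation, as $n_{\max}=T$ is always allowed.

\begin{assumption}[Sampling]\label{as:sample}
Each $a_t$ is $\F_{t-1}$-measurable, where $\F_t$ is generated by
$(z_i,\eps_i)_{i\le t}$ and a random seed independent of all states and noise.
\end{assumption}

This covers fixed schedules, randomized schedules, and rules that adapt to
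earlier states and rewards. No sampling restriction is stated in
\cite{majumdar}, but Step~6 of the proof there needs one when it centers $G_j$ at
$n_j\Sigma_z$; see Theorem~\ref{thm:sampling}.

\subsection{Auxiliary bound}

Set
\[
q:=5(d+\log M).
\]
Let $I_j(N)$ consist of the first $N$ elements of $I_j$, or of all of them if
$n_j<N$.

\begin{lemma}\label{lem:dev}
Suppose Assumptions~\ref{as:law} and~\ref{as:sample} hold. Let $x_t=z_t/L_z$, and
let $(y_t)$ be either of the sequences $(z_t/L_z)$ and $(\eps_t/L_\eps)$. For each
action $j$ and integer $N\ge q$, the matrix
$D=\sum_{t\in I_j(N)}(x_ty_t^\top-\E x_ty_t^\top)$ satisfies
\[
\PP\big(\|D\|>4\sqrt{Nq}\,\big)\le M^{-5}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:dev}}

\paragraph{Step 1: Fixed directions.}
Fix unit vectors $v,w$, and put $X_t=\langle v,x_t\rangle\langle w,y_t\rangle$ and
$s=\sqrt{q/N}\le1$. From $e^{|ab|}\le(e^{a^2}+e^{b^2})/2$ we get
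$\E e^{|X_t|}\le2$. The exponential series gives
$e^{sx}\le1+sx+s^2(e^{|x|}-1)$, so
\[
\E e^{sX_t}\le 1+s\,\E X_t+s^2\le e^{s\,\E X_t+s^2}.
\]
The event $\{t\in I_j(N)\}$ lies in $\F_{t-1}$, and $X_t$ is independent of
$\F_{t-1}$. Conditioning on $\F_{T-1},\dots,\F_0$ in turn therefore yields
\[
\E\exp\Big(\sum_{t\in I_j(N)}\big[s(X_t-\E X_t)-s^2\big]\Big)\le1 .
\]
The sum has at most $N$ terms, so $\E e^{s\,v^\top Dw}\le e^{Ns^2}=e^q$. By
Markov's inequality, $\PP(v^\top Dw>2\sqrt{Nq})\le e^{-q}$.

\paragraph{Step 2: All directions.}
In each of the two unit spheres, take a maximal $1/4$-separated set. It has at
most $9^d$ points, because the open balls of radius $1/8$ around them are disjoint
and lie in a ball of radius $9/8$. Moving $v$ and $w$ to the nearest points of
these sets changes $v^\top Dw$ by at most $\|D\|/2$. Hence some pair of points has
$v^\top Dw\ge\|D\|/2$. A union bound over the pairs gives failure probability at
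most $81^de^{-q}\le M^{-5}$. \hfill$\square$

\subsection{Main theorem: Exact support recovery}

\begin{theorem}[Exact recovery]\label{thm:main}
Suppose Assumption~\ref{as:sparse} holds, and fix $\mu\in(0,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Contextual Block-OMP returns $S_k=S^\star$ on every data set for which some
$\alpha>0$ satisfies
\begin{align}
\lambda_{\min}(G_{S^\star})&\ge\alpha T,\label{eq:gram}\\
\max_{j\in\A}\|\Psi_j^\top\eps\|_2&\le\frac{1-\mu}{2}\,\alpha T\,b_{\min}.
\label{eq:noise}
\end{align}
\item Suppose also that Assumptions~\ref{as:law}--\ref{as:sample} hold and that
\begin{align}
n_{\min}&\ge\frac{64L_z^4}{\kappa^2}\,q,\label{eq:size}\\
b_{\min}&\ge\frac{16L_zL_\eps}{(1-\mu)\kappa}\cdot
\frac{\sqrt{n_{\max}\,q}}{n_{\min}}.\label{eq:signal}
\end{align}
Then, with probability at least $1-M^{-2}$, both \eqref{eq:gram} and
\eqref{eq:noise} hold for $\alpha=\kappa n_{\min}/(2T)$.
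\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Unselected actions keep their scores.}
For every $m$,
\[
\Psi_j^\top u^{(m)}=
\begin{cases}
0, & j\in S_m,\\
\Psi_j^\top r=G_jW^\star_j+\Psi_j^\top\eps, & j\notin S_m .
\end{cases}
\]
The first case is the normal equation of least squares. The second follows from
\eqref{eq:orth}.

\paragraph{Step 2: One threshold separates the scores.}
Let $\tau=\alpha Tb_{\min}/2$. By \eqref{eq:noise},
$\|\Psi_j^\top\eps\|_2<\tau$ for all $j$. By \eqref{eq:gram},
$\|G_jW^\star_j\|_2\ge2\tau$ for $j\in S^\star$, while $G_jW^\star_j=0$ for
$j\notin S^\star$. So each unselected relevant action scores more than $\tau$, and
every other action scores less than $\tau$. Each of the $k$ iterations thus adds a
new element of $S^\star$. This proves (i).

\paragraph{Step 3: Both conditions hold with high probability.}
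By \eqref{eq:size} and $\kappa\le L_z^2$, we have $n_{\max}\ge n_{\min}\ge q$.
Apply Lemma~\ref{lem:dev} to each $j\in S^\star$ with $y_t=z_t/L_z$ and
$N=n_{\min}$, and to each $j\in\A$ with $y_t=\eps_t/L_\eps$ and $N=n_{\max}$. In
the second application, $I_j(N)=I_j$ and $\E z_t\eps_t=0$. Outside an event of
probability at most $2M\cdot M^{-5}\le M^{-2}$, we obtain
\begin{align*}
G_j\succeq\sum_{t\in I_j(n_{\min})}z_tz_t^\top
&\succeq\big(\kappa n_{\min}-4L_z^2\sqrt{n_{\min}q}\,\big)I
\succeq\frac{\kappa n_{\min}}2\,I && (j\in S^\star),\\
\|\Psi_j^\top\eps\|_2&\le4L_zL_\eps\sqrt{n_{\max}q}
\le\frac{1-\mu}2\cdot\frac{\kappa n_{\min}}2\,b_{\min} && (j\in\A).
\end{align*}
The last inequalities on the two lines are \eqref{eq:size} and \eqref{eq:signal},
respectively. This proves (ii). \hfill$\square$

\subsection{Comparison with the original statement}

Part (i) is the first assertion of \cite[Theorem~4.6]{majumdar}, with the same
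constants. It dispenses with the distributional, coverage and incoherence
assumptions. In fact, the incoherence assumption there bounds
$\|\Psi_j^\top\Psi_{S^\star}G_{S^\star}^{-1}\|$ by $\mu$ for $j\notin S^\star$,
where $\Psi_{S^\star}$ collects the relevant blocks. By \eqref{eq:orth}, this norm
is zero.

Part (ii) has the same conclusion as the second assertion, whose printed size
hypotheses are $n_{\min}\gtrsim d\log M$ and $T\gtrsim kd\log M$. The first of
these implies \eqref{eq:size}, because $q\le13\,d\log M$. We do not need the
second.

Condition \eqref{eq:signal} is missing from the printed statement, but it appears
informally at the end of the original proof, which concludes only ``provided
$b_{\min}$ is not vanishing too quickly''. The estimates used at that point are
$\alpha T\asymp\kappa n_{\min}$ and
$\|\Psi_j^\top\eps\|_2\lesssim L_zL_\eps\sqrt{n_j(d+\log M)}$. Inserting them into
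\eqref{eq:noise} gives \eqref{eq:signal} up to an absolute constant. Thus
\eqref{eq:signal} asks for no more than that argument does.

The advertised rate follows when the counts are comparable. If
$n_{\max}\le\rho\,n_{\min}$, then \eqref{eq:size} and \eqref{eq:signal} both hold
as soon as
\[
n_{\min}\ge C(d+\log M),\qquad
C=\frac{320L_z^2}{\kappa^2}
\max\Big\{L_z^2,\ \frac{4\rho L_\eps^2}{(1-\mu)^2b_{\min}^2}\Big\}.
\]
So, under Assumption~\ref{as:sample}, the printed assertion becomes true once its
constants may also depend on $\rho/b_{\min}^2$.

\section{Necessity Results}

This section plays no part in the proof above. It shows that the two
qualifications in Theorem~\ref{thm:main}(ii) cannot be removed by a better
argument.

\subsection{The signal condition is sharp}

Fix $d\ge1$, $1\le k<M$, integers $1\le n\le N$, and $b>0$. Let the states be
uniform on $\{\pm1\}^d$ and the noise standard normal, all independent. Take
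$S^\star=\{1,\dots,k\}$ and $W^\star_j=be_1$ for $j\in S^\star$. Use a fixed
schedule that plays each relevant action $n$ times, plays action $M$ exactly $N$
times, and plays nothing else. All our numbered assumptions, and all those of
\cite{majumdar}, hold with $\Sigma_z=I$, $L_z=L_\eps=2$, $n_{\min}=n$,
$n_{\max}=N$, $b_{\min}=b$ and any $\mu\in(0,1)$.

\begin{theorem}[Signal lower bound]\label{thm:signal}
In this instance the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $b\le\sqrt{Nq}/(5n)$, then with probability greater than $M^{-2}$ no
$\alpha>0$ satisfies both \eqref{eq:gram} and \eqref{eq:noise}.
\item If $d=k=b=1$, $M=2$ and $N=n^3$, then $\PP(S_k=S^\star)\to0$ as
$n\to\infty$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:signal}}

\paragraph{Step 1: A consequence of the two conditions.}
The diagonal entries of $G_{S^\star}$ equal $n$, so \eqref{eq:gram} forces
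$\alpha T\le n$. Under the hypothesis of (i), \eqref{eq:noise} then forces
\[
Y:=\frac{\|\Psi_M^\top\eps\|_2^2}{N}\le\frac{n^2b^2}{4N}\le\frac q{100}
\le\frac{\max\{d,\log M\}}{10}.
\]

\paragraph{Step 2: Anti-concentration.}
Each coordinate of $\Psi_M^\top\eps/\sqrt N$ is standard normal. Hence $\E Y=d$,
and $\E Y^2\le3d^2$ by Cauchy--Schwarz. A second use of Cauchy--Schwarz, as in the
Paley--Zygmund inequality, gives
\[
0.9\,d\le\E\big[Y\mathbf 1\{Y>d/10\}\big]\le\sqrt{3d^2\,\PP(Y>d/10)} .
\]
So $\PP(Y>d/10)\ge0.27>M^{-2}$. Next, independent standard normals $g,g'$ satisfy
$e^{-x}=\PP(g^2+g'^2>2x)\le2\,\PP(g^2>x)$ for $x>0$. Keeping one coordinate in
$Y$ gives
\[
\PP\big(Y>\tfrac1{10}\log M\big)\ge\tfrac12M^{-1/10}>M^{-2}.
\]
Whichever of $d$ and $\log M$ is larger, (i) follows.

\paragraph{Step 3: Failure of the algorithm.}
In (ii), the relevant and irrelevant actions have scores $|n+\sqrt n\,g|$ and
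$n^{3/2}|g'|$, with $g,g'$ standard normal. After division by $n^{3/2}$, the first
tends to zero in probability and the second is $|g'|$. So the irrelevant action
is selected with probability tending to one. \hfill$\square$

\paragraph{Remark.}
Part (i) matches \eqref{eq:signal} up to a factor depending only on $\mu$, for all
$d$, $k<M$ and $n_{\min}\le n_{\max}$. In part (ii), $n_{\min}$ and $T$ grow while
$d$, $k$, $M$, $b_{\min}$ and the distributions stay fixed. The printed
probability assertion therefore fails even if its constants may depend on
$b_{\min}$.

\subsection{A sampling restriction is necessary}

\begin{theorem}[Sampling that sees the current state]\label{thm:sampling}
Let $d=1$, $M=2$ and $S^\star=\{1\}$. Let the states be independent and equal to
$0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For every $n\ge1$ and
$T=2n$, there is a rule choosing $a_t$ from $z_1,\dots,z_t$ such that $n_1=n_2=n$
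always, and $G_{S^\star}=0$ with probability at least $1/2$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:sampling}}

Play action $1$ when $z_t=0$ and action $2$ otherwise, until one of them has been
played $n$ times. Give the remaining rounds to the other action. By symmetry,
action $1$ reaches $n$ plays first with probability $1/2$, and in that case
$G_1=0$. \hfill$\square$

\medskip
Here \eqref{eq:gram} fails with probability at least $1/2>M^{-2}$, however large
$n$ and $b_{\min}$ are.

\section{Implications for Agentic LLM Systems}

\paragraph{Greedy selection is a ranking.}
By Step~1 of the main proof, the algorithm takes tools in decreasing order of
$\|\sum_{t\in I_j}r_tz_t\|_2$ for as long as positive scores remain. These scores
can be computed in one pass through the data, and no refitting is needed to find
the support.

\paragraph{The logarithmic cost is per tool.}
Theorem~\ref{thm:main} bounds the number of plays that each relevant tool needs. A
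fixed schedule that guarantees this coverage for every possible $S^\star$ has
$T\ge Mn_{\min}$. A total budget logarithmic in $M$ suffices only when the data
already concentrate on the relevant tools.

\section{Conclusion}

Exact recovery by Contextual Block-OMP rests on the fact that different actions
use different samples. This reduces the greedy analysis to comparing fixed scores
with one threshold, and a single deviation bound shows that the comparison
succeeds with high probability. The argument also identifies
$\sqrt{n_{\max}(d+\log M)}/n_{\min}$ as the signal level that the guarantee
requires in the worst case.

\begin{thebibliography}{9}

\bibitem{majumdar}
A.~Majumdar.
\newblock Greedy is enough: Sparse action discovery in agentic LLMs.
\newblock arXiv:2601.08280, 2026.

\bibitem{eldar}
Y.~C. Eldar, P.~Kuppinger, and H.~B{\"o}lcskei.
\newblock Block-sparse signals: Uncertainty relations and efficient recovery.
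\newblock \emph{IEEE Transactions on Signal Processing}, 58(6):3042--3054, 2010.

\bibitem{tropp}
J.~A. Tropp.
\newblock Greed is good: Algorithmic results for sparse approximation.
\newblock \emph{IEEE Transactions on Information Theory}, 50(10):2231--2242, 2004.

\bibitem{su}
Y.~Su and Y.~Liu.
\newblock Towards a unified theory of MoE: Variational inference, entropy, and
orthogonality.
\newblock arXiv:2601.03577, 2026.

\bibitem{benhaim}
Z.~Ben-Haim and Y.~C. Eldar.
\newblock Near-oracle performance of greedy block-sparse estimation techniques
from noisy measurements.
\newblock arXiv:1009.0906, 2010.

\bibitem{vershynin}
R.~Vershynin.
\newblock \emph{High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\bibitem{freedman}
D.~A. Freedman.
\newblock On tail probabilities for martingales.
\newblock \emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem{chen}
J.~Chen and D.~Sanz-Alonso.
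\newblock Concentration inequalities for sample cross-covariances.
\newblock arXiv:2605.16733, 2026.

\end{thebibliography}
\end{document}
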